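# On the Replacement of Background Knowledge by Dummy Variables in the Presence of Latent Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Background knowledge narrows the set of causal graphs that observational data leave open. To prove FCI complete with tiered knowledge, Andrews, Spirtes and Cooper added dummy variables whose conditional independences have the same effect as the knowledge. We ask which knowledge can be replaced in this way, and at what cost. Knowledge of edge marks can be replaced if and only if its maximally informative partial ancestral graph satisfies two conditions on triples of variables. Knowledge of n tiers costs log₂ n − log₂ log₂ n + O(1) dummy variables in the worst case, but only one without latent confounding. The two conditions also certify completeness: whatever marks FCI is given, an output that satisfies them is maximally informative.

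## 1 INTRODUCTION

When common causes may be unmeasured, conditional independence determines a maximal ancestral graph (MAG) only up to Markov equivalence. The FCI algorithm finds every edge mark shared by the equivalence class and records these marks in a partial ancestral graph (PAG) (Zhang, 2008). An expert may supply further marks, but finding all their consequences is NP-hard (Wang and Zhou, 2026). Complete rules are known for special kinds of knowledge, including tiers (Andrews et al., 2020), all marks at chosen variables (Wang et al., 2023), tails alone (Wang and Zhou, 2026), and the settings of Venkateswaran and Perković (2024). The last two use rules beyond those of FCI.

Andrews et al. argue by reduction. They attach two artificial parents to the exogenous variables, so that the equivalence class of the larger graph, restricted to the original variables, is the class selected by the knowledge. Context variables play a similar role in the analysis of experiments (Mooij et al., 2020). This paper determines how far such a reduction can go when dummy variables may be attached in any way at all.

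### 1.1 Replacing Knowledge with Variables

Consider three variables with no conditional independences, and let an expert make three statements in turn.

1. *a causes b.* The PAG is a → b, a ∘–∘ c, c ∘–∘ b.
2. *Also, c does not cause a.* The PAG is a → b, a ∘→ c, c ∘–∘ b.
3. *Also, b does not cause c.* The PAG is a → b, a ∘→ c, c ∘→ b.

We will see that the third state of knowledge is produced by the independences of a larger system. The first two are not. Any larger system that reveals as much must reveal more.

### 1.2 Regular Background Knowledge

**Definition** *regular*: A PAG is regular if, for all variables a, b, c,

(B) a ∗→ b ∘–∗ c implies a ∗→ c;

(U) a → b ∘–∘ c implies a → c.

An asterisk stands for any mark. A PAG that satisfies (B) is *balanced*.

Zhang (2008) proved (B) for full equivalence classes, Wang et al. (2023) proved it under local knowledge, and Chen and Mooij (2026) use it as a hypothesis for identifying effects. We have not seen the uniformity condition (U) stated before.

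Our main result is that regularity characterizes the knowledge that dummy variables can replace (Theorem 1). We then determine the number of dummies needed, up to an additive constant for tiers and a constant factor in general (Theorem 2). Finally, the construction shows that FCI's own rules are complete whenever their output is regular (Theorem 3). This contains the tiered and local completeness theorems, and it characterizes the induced subgraphs of PAGs.

### 1.3 Outline

Section 2 collects definitions and cited results. Section 3 gives the construction and proves the theorems, and Section 4 concludes. The lemmas are proved in the supplement that follows the references.

## 2 BACKGROUND

MAGs have edges → and ↔. PAGs may also have edges ∘→ and ∘–∘. We write [G] for the Markov equivalence class of G and G(O) for the subgraph induced on O, and we put [G](O) = {H(O) : H ∈ [G]}. The *maximally informative* (m.i.) PAG of a set of equivalent MAGs has circles exactly where their marks differ.

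**Definition** *collider path*: A path is a collider path if every non-endpoint on it is a collider; a single edge counts. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if every non-endpoint is an ancestor of an endpoint.

**Definition** *paths in a PAG*: A path is *possibly directed* (p.d.) if no edge has an arrowhead at its earlier end. It is *uncovered* if every consecutive triple is unshielded, and a *circle path* if every edge is ∘–∘. A path ⟨r₀, …, rₘ, b, c⟩ with m ≥ 1 is *discriminating* if r₀ is not adjacent to c and r₁, …, rₘ are colliders and parents of c.

Given the adjacencies, FCI orients the unshielded colliders (R0) and then applies the following rules exhaustively.

- R1: If a ∗→ b ∘–∗ c with a, c nonadjacent, orient b → c.
- R2: If a → b ∗→ c or a ∗→ b → c, and a ∗–∘ c, orient a ∗→ c.
- R3: If a ∗→ b ←∗ c, a ∗–∘ z ∘–∗ c and z ∗–∘ b, with a, c nonadjacent, orient z ∗→ b.
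- R4: If ⟨r₀, …, rₘ, b, c⟩ is discriminating and b ∘–∗ c, orient b → c when b is in the separating set of r₀ and c, and rₘ ↔ b ↔ c otherwise.
- R8: If a ∘→ c and a → b → c, orient a → c.
- R9: If a ∘→ c and an uncovered p.d. path from a to c has a second vertex distinct from and nonadjacent to c, orient a → c.
- R10: If a ∘→ c and uncovered p.d. paths from a to two parents of c have distinct, nonadjacent second vertices, orient a → c.

The rules remain sound after true marks are added. We use four published facts.

**(F1)** An ancestral graph is maximal if and only if no inducing path joins nonadjacent vertices (Richardson and Spirtes, 2002).

**(F2)** Two MAGs are Markov equivalent if and only if they have the same minimal collider paths (Zhao et al., 2005).

**(F3)** FCI returns the m.i. PAG of [G], and this PAG is balanced (Zhang, 2008; balance is Lemma A.1).

**(F4)** Changing a → b to a ↔ b yields an equivalent MAG if three conditions hold: there is no other directed path from a to b; every parent of a is a parent of b, and every spouse of a is a parent or spouse of b; and no discriminating path ends in ⟨a, b⟩ (Zhang and Spirtes, 2005, Lemma 1).

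We record four elementary consequences.

**(C1)** Corresponding induced subgraphs of equivalent MAGs are equivalent MAGs. Two MAGs are equivalent if each minimal collider path of either is a collider path of the other. Both statements follow from (F1) and (F2).

**(C2)** Let ⟨r₀, …, rₘ, b, c⟩, m ≥ 0, be a collider path of G, with r₁, …, rₘ parents of c and r₀ not adjacent to c. Then b ←∗ c throughout [G]. Indeed, in a minimal collider subsequence only b can precede c.

**(C3)** Let ⟨u, r₁, …, rₘ, v⟩ be an inducing path between nonadjacent vertices of an ancestral graph. The arrowheads force r₁ to be an ancestor of v, and rₘ of u. All edges are bi-directed, since u → r₁ would make rₘ an ancestor of v, and symmetrically.

**(C4)** If G contains w ∗→ x ←∗ a and x → b ← a, with w adjacent to neither a nor b, then a → b throughout [G]. This follows from R0, R1 and R4.

## 3 METHOD

For necessity, we show that every m.i. PAG of a full class is regular. For sufficiency, we give each circle component a dummy parent whose edges to later variables depend on the member of the class. This dependence lets the dummies force the known marks without excluding any member that has them.

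**Assumptions:** There is no selection bias, the knowledge is true of the MAG G over O, and G serves as an independence oracle.

### 3.1 Simulable Background Knowledge

Let K be a set of edge marks of G. Whenever K contains a tail, we include the arrowhead at the other end. Let [G] + K be the set of members of [G] that have these marks. *Tiered knowledge* is the case where O is partitioned into ordered, nonempty tiers and K directs every edge between tiers forward.

**Definition** *simulation*: A MAG G′ over O ∪ W simulates K if G′(O) = G and [G′](O) = [G] + K. The members of W are *dummy variables*.

This is the relation in step (ii) of the proof of Lemma 8 of Andrews et al. (2020). The dummies are deleted, not marginalized.

**Definition** FCI(G + K): Start from the m.i. PAG of [G], add the marks in K, and apply the rules exhaustively.

### 3.2 Proof Concepts

**Definition** *closed*: A PAG P with the adjacencies of G is closed for G if its non-circle marks occur in G, they include those of the m.i. PAG of [G], and no rule applies to P. We write [P] for the members of [G] that have its marks.

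By soundness, both FCI(G + K) and the m.i. PAG of [G] + K are closed, and for both [P] = [G] + K.

**Definition** *bucket*: A bucket of P is a connected component of its ∘–∘ edges, possibly a single vertex. Write a ≼ b if a = b or there is a p.d. path from a to b, and a ≺ b if also b ⋠ a.

When P is closed and balanced, the buckets are the equivalence classes of ≼ (Lemma 1). Now let P be closed and regular. For a bucket T, put

- Pa(T) = {a : a → t in P for some t ∈ T};
- Ch(T) = {c : T ≺ c and c is adjacent to a member of T}.

By (U), each member of Pa(T) is a parent of all of T.

**Definition** M⁺: Let M ∈ [P]. For each bucket T, add to M two dummies w_T and x_T and the following edges:

(i) w_T → x_T, and w_T → c for every c ∈ O with T ≺ c;

(ii) a → x_T for a ∈ Pa(T), and x_T → t for t ∈ T;

(iii) for c ∈ Ch(T), the edge x_T → c if c is a descendant of a member of T in M, and x_T ↔ c otherwise.

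**Definition** P⁺: Add the same dummies and the edges (i) and (ii) to P. For c ∈ Ch(T), add x_T → c if t → c in P for some t ∈ T, and x_T ∘→ c otherwise.

Every M⁺ has the non-circle marks of P⁺.

### 3.3 Theoretical Results

We state the main lemmas under the numbers they carry in the supplement.

**Lemma 4.** Suppose that in FCI(G + K), condition (B) holds whenever the arrowhead at b belongs to K, and (U) holds whenever the tail at a belongs to K. Then FCI(G + K) is regular. In particular, the m.i. PAG of every Markov equivalence class is regular.

**Lemma 5.** If P is regular and closed for G, then the graphs M⁺ for M ∈ [P] are equivalent MAGs, and [G⁺](O) = [P].

**Theorem 1.** K can be simulated if and only if the m.i. PAG of [G] + K is regular. In that case, two dummies per bucket suffice.

*Proof.* If G′ simulates K, this PAG is an induced subgraph of the m.i. PAG of [G′]. The latter is regular by Lemma 4, and regularity passes to induced subgraphs. The converse is Lemma 5. □

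Let d(n) be the least k such that knowledge of n tiers can be simulated with at most k dummies, for every MAG satisfying it.

**Theorem 2.** We have d(n) = log₂ n − log₂ log₂ n + O(1). More precisely, (i) and (ii) below hold. Parts (iii) and (iv) give the cost in two other settings.

(i) If n ≤ ℓ(2^(ℓ−1) − 1), then d(n) ≤ ℓ + 1.

(ii) If n > (2k + 1)2^k, then d(n) > k.

(iii) If all graphs and classes are restricted to DAGs, one dummy simulates any tiered knowledge.

(iv) Simulable knowledge about p ≥ 2 variables never needs more than 2p dummies, and can need more than p/10.

*Proof of (i).* We label tiers by sets, as in the separating systems used to design experiments (Hyttinen et al., 2013). Each dummy changes once from spouse to parent, which allows a set to be reused.

A *label* is a pair (j, S) with j ∈ S ⊆ {1, …, ℓ} and |S| ≥ 2. Call j its *phase*. There are ℓ(2^(ℓ−1) − 1) labels. Sort them by increasing phase and then by decreasing |S|, and give the first n to the tiers in order.

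For M ∈ [G] + K, form M′ by adding dummies w, y₁, …, y_ℓ and all edges w → yᵢ. If v has label (j, S) and i ∈ S, add yᵢ → v when i < j, and yᵢ ↔ v when i ≥ j. The only proper ancestor of yᵢ is w. Its spouses have phase at most i, and its descendants in O have phase above i. Hence M′ is ancestral, and ancestry within O is unchanged.

A minimal collider path of M′ that contains a dummy uses no edge within a tier. Otherwise, take the maximal segment in O containing such an edge, and read it from a neighboring dummy as yᵢ, v₁, v₂, …. If v₁ and v₂ lie in different tiers, then v₂ → v₁, so v₂ ends the path and the segment has no edge within a tier. If they lie in the same tier, yᵢ is attached to both in the same way, and v₁ can be deleted. Both cases are contradictions.

Suppose that M′ has an inducing path between nonadjacent u and v, and take it minimal. It contains a dummy because M is maximal. By (C3) and the preceding paragraph, it alternates between O and the yᵢ. Neither endpoint is a dummy, because each has a proper ancestor on the path. If yᵢ and yⱼ are the neighbors of u and v on the path, then (C3) gives

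phase(u) ≤ i < phase(v) ≤ j < phase(u).

This is impossible, so M′ is a MAG. Each of its minimal collider paths either lies in M or uses only edges that do not depend on M. By (F2) and (C1), all the graphs M′ are equivalent.

Finally, let a → b join tiers labeled (j, S) and (j′, S′). If some i lies in S ∖ S′, then R0 orients yᵢ ∗→ a because |S| ≥ 2, and R1 orients a → b. Otherwise j < j′ and j ∈ S′. Then w → yⱼ ↔ a and yⱼ → b, so (C4) applies. With (C1), this gives [G′](O) = [G] + K.

*Proof of (ii).* We adapt Zykov's (1949) construction of triangle-free graphs with large chromatic number. Call a DAG *transitive* if every proper ancestor is a parent. Call an edge a *cover* if it is the only directed path between its ends.

Put r = 8^k. We construct transitive DAGs Gₘ with tiers T₁, …, Tₘ that have the following property. For every r-coloring there are colors γ₁, …, γₘ such that γᵢ occurs in Tᵢ and, for all i < j, some cover leads from a vertex of color γᵢ to one of color γⱼ.

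Let G₁ be a single vertex. To form Gₘ₊₁, take (m − 1)r^m + 1 disjoint copies of Gₘ. For every choice of a₁ ∈ T₁, …, aₘ ∈ Tₘ from distinct copies, add a vertex to Tₘ₊₁ whose parents are the aᵢ and their ancestors. The edges from the aᵢ to this vertex are covers. In any coloring, some m copies yield the same sequence γ₁, …, γₘ. Choose aᵢ of color γᵢ in the i-th of them, and let γₘ₊₁ be the color of the corresponding new vertex. This completes the induction.

Suppose that G′ simulates the tiers of Gₙ with at most k dummies. Color each v ∈ O by three sets: its dummy ancestors, its dummy descendants and its dummy neighbors. Along γ₁, …, γₙ, the first set can only grow and the second can only shrink. Together they take at most 2k + 1 values, so the sequence contains at most (2k + 1)2^k colors. Two of the γᵢ therefore coincide, and some cover a → b of Gₙ has equally colored ends.

We check (F4) in G′. Another directed path from a to b would pass through a dummy. That dummy would be an ancestor of b, hence of a, giving a cycle. Parents of a in O are parents of b by transitivity. A dummy parent or spouse of a is adjacent to b, and ancestrality gives the required marks. A discriminating path ending in ⟨z, a, b⟩ would have z → b and, since a → z is excluded, a ↔ z. Then z is a dummy ancestor of b, hence of a, which is impossible.

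Thus a ↔ b occurs in [G′], contrary to the tiers. The formula for d(n) follows from (i) and (ii) by taking logarithms.

*Proof of (iii).* DAGs are equivalent exactly when they have the same adjacencies and unshielded colliders (Verma and Pearl, 1990). An edge a → b is *covered* if the parents of b are a and the parents of a. Reversals of covered edges preserve equivalence and connect each class (Chickering, 1995). Like Choo et al. (2022), who use interventions, we separate the ends of the relevant covered edges.

Let the *depth* of v be the number of earlier tiers that contain a parent of v. It is the same in every M ∈ [G] + K. Form M′ by adding a dummy w with w → v for every v of odd depth.

If adjacent vertices in one tier have different depths, one has an earlier parent that is not adjacent to the other. The resulting unshielded triple fixes their edge throughout [G] + K. Hence all M′ have the same unshielded colliders and are equivalent.

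No edge w → v is covered, since v has a parent in O. A covered edge a → b between tiers would give depth(b) = depth(a) + 1. But then w is a parent of exactly one end, so the edge is not covered. Every covered edge of M′ therefore lies within a tier and is covered in M. The graphs M′ are thus closed under covered reversals, so they form a whole class.

*Proof of (iv).* The upper bound is Theorem 1. Let G be the complete bi-directed graph. For a strict partial order ⊏, let K place an arrowhead at b on its edge to a unless b ⊏ a. The m.i. PAG has a ∘→ b when a ⊏ b, and bi-directed edges elsewhere. It is regular by transitivity, and it determines ⊏.

Orders with two levels already give 2^⌊p²/4⌋ different simulable classes. There are at most 2^(2pk + k²) ways to add k dummies to G, and a smaller extension can be padded with isolated vertices. This is too few when k ≤ p/10. □

The saving of log₂ log₂ n requires dummies of a more general kind than those of Andrews et al. If dummies are attached to O only as parents, coloring by dummy neighbors alone in (ii) gives n ≤ 2^k.

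### 3.4 FCI with Regular Background Knowledge

**Lemma 6.** If P is regular and closed for G, every mark that FCI orients for G⁺ occurs in P⁺.

**Theorem 3.** Every regular closed PAG P is the m.i. PAG of [P]. In particular, for any K, if FCI(G + K) is regular then it is sound and complete.

*Proof.* By Lemma 6 and (F3), each circle of P varies within [G⁺]. By Lemma 5, it varies within [P]. □

The test takes O(p³) time for p variables, and the dummies never have to be constructed.

Jaber et al. (2018) observed that an induced subgraph of a PAG need not represent an equivalence class. We can now say which graphs arise.

**Corollary 1.** A PAG is an induced subgraph of the m.i. PAG of a Markov equivalence class if and only if it is regular and closed for some MAG.

*Proof.* Sufficiency follows from Lemma 5 and Theorem 3. Conversely, restrict the m.i. PAG of [G′] to O. The result is regular, and no rule applies to it. It contains the invariant marks of [G′(O)] by (C1). □

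Regularity can often be guaranteed before any data are seen.

**Corollary 2.** Let ⊑ be a preorder on O, and let K consist of:

(i) the arrowhead at b on its edge to a, whenever b ⋢ a;

(ii) for any chosen pairs of a variable a and a class C of ⊑ strictly above it, the edges a → c to all neighbors c ∈ C;

(iii) all marks at any chosen variables.

Then K can be simulated, and FCI(G + K) is sound and complete.

*Proof.* We check the hypothesis of Lemma 4. Let a ∗→ b ∘–∗ c with the arrowhead in K. Then b ⊑ c, and a is adjacent to c by R1. In cases (i) and (ii), b ⋢ a gives c ⋢ a, so a ∗→ c. In case (ii), b ∘–∘ c puts c in C, so a → c. In case (iii), the chosen variable is a, since b has a circle. Thus a → b. The mark at a toward c is known, and R2 excludes an arrowhead there, so a → c. Now apply Theorems 3 and 1. □

A total preorder with all pairs in (ii) gives tiered knowledge, and (iii) gives local knowledge. A total preorder with (i) alone gives tiers that allow confounding between tiers. Bang and Didelez (2025) ask whether such tiers need further orientation rules. Without selection bias, they do not.

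## 4 CONCLUSIONS

Dummy variables can replace knowledge of edge marks exactly when its m.i. PAG is regular. The worst-case cost is linear in the number of variables in general, logarithmic in the number of tiers for tiered knowledge, and one for tiers without latent confounding.

Regularity is sufficient for the completeness of FCI but not necessary, as the first two examples of Section 1.1 show. In those cases FCI is complete although no simulation exists. We have not treated selection bias, or the different problem in which the added variables are marginalized.

## SUPPLEMENT

No rule applies to a closed PAG, so exhibiting an applicable rule is a contradiction. In a balanced PAG, an uncovered p.d. path is directed after its first arrowhead.

### A.1 Balanced PAGs

**Lemma 1.** Let P be closed and balanced.

(i) If a ∗→ b, then b ⋠ a.

(ii) The buckets are the classes of ≼, and all edges within them are ∘–∘. If a ≺ b are adjacent, then a → b or a ∘→ b.

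(iii) A walk of ∘–∘ edges in which vertices two steps apart are distinct and nonadjacent is a chordless path.

*Proof.* (i) Among all counterexamples, choose a shortest p.d. path b = v₀, …, vₖ = a. Then k ≥ 2, and the path is not directed because G is ancestral. Let i be least with vᵢ ∘–∗ vᵢ₊₁. If i = 0, then (B) gives a ∗→ v₁, a shorter counterexample. Otherwise vᵢ₋₁ → vᵢ, and (B) gives vᵢ₋₁ ∗→ vᵢ₊₁. An arrowhead at vᵢ₋₁ on this edge would let R2 orient the circle at vᵢ. So vᵢ can be deleted from the path, a contradiction.

(ii) This follows directly from (i).

(iii) Otherwise the walk yields a chordless cycle of length at least four in one bucket. A vertex with no child on this cycle in G is an unshielded collider, which R0 would have oriented. □

**Lemma 2.** Let P be closed and balanced. Let D be the set of vertices with a directed path to c in P, including c.

(i) Every neighbor of c in D is a parent of c.

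Suppose further that a ∘→ c. Call a vertex t in the bucket of a an *exit* if it has a neighbor z ∈ D with t ≺ z.

(ii) If z ∈ D ∖ {c} is adjacent to a and a ≼ z, then z → c.

(iii) Let a = v₀, …, vₖ, k ≥ 1, be an uncovered circle path to an exit. Then v₁ is adjacent to c, and either some vᵢ → c or every vᵢ ∘→ c.

(iv) The second vertices of uncovered p.d. paths from a to members of D form a clique.

*Proof.* (i) Induct on the length of a directed path from the neighbor to c. Any chord other than the edge between the ends is directed by induction and shortens the path. If there is none, Lemma 1(ii) together with R8 or R9 gives the claim. In particular, shortest directed paths are chordless, and a ∉ D in the remaining parts.

(ii) Take a shortest directed path z = z₀ → z₁ → ⋯ → c, and let zⱼ be the last vertex before c that is adjacent to a. If zⱼ₊₁ ≠ c, then R9 applies to ⟨a, zⱼ, …, c⟩. If zⱼ₊₁ = c and j ≥ 1, then a ≺ zⱼ, and R4 applies to ⟨zⱼ₋₁, zⱼ, a, c⟩. Hence z → c.

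(iii) Suppose that v₁ is not adjacent to c. Let i ≥ 1 be least such that vᵢ is an exit. Among its neighbors z ∈ D with vᵢ ≺ z, choose one with the shortest directed path to c. The p.d. path ⟨a, …, vᵢ, z, …, c⟩ is uncovered, so that R9 applies, unless i = 1 and a is adjacent to z. In that case z → c by (ii), and R4 applies to ⟨v₁, z, a, c⟩. Thus v₁ → c or v₁ ∘→ c. In the second case, repeat the argument from v₁.

(iv) Take such a path whose second vertex is not c, and cut it at its first member of D. What remains is a circle path a = v₀, …, vₖ, with k ≥ 0, that either ends in D or is followed by one vertex z ∈ D with vₖ ≺ z. In both cases vₖ is an exit.

By (iii), either some vᵢ → c, and the cut path ends there, or every vᵢ ∘→ c. In the second case z is present. It differs from c, because the path is uncovered and its second vertex is not c. Hence z → c by (ii). In both cases the cut path ends at a parent of c, and its second vertex is adjacent to c.

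Suppose that two cut paths have distinct, nonadjacent second vertices. Since R10 does not apply, they end at the same vertex z. Their circle parts, joined at a, form a chordless path by Lemma 1(iii), so z lies outside the bucket. At least one circle part, say v₀, …, vₖ, has k ≥ 1. Then vₖ ∘→ z, and vₖ₋₁ is not adjacent to z. Follow the chordless path from vₖ to the next neighbor of z, and step to z. Rule R9 applies to this path, a contradiction. □

**Lemma 3.** Let Q be a stage, after R0, of a run of the rules for a MAG H. Let P be a balanced PAG whose non-circle marks occur in H and include those of Q. If R9 applies in Q to a path ⟨a, v₁, …⟩, then in P either that path is p.d. or v₁ ∗→ a. If R10 applies in Q, then in P either both paths are p.d. or one is directed.

*Proof.* The consecutive triples on these paths are unshielded and were not oriented by R0, so they are noncolliders in H. For R10, the same holds for the triple formed by a and the two second vertices. On such a triple ⟨u, v, z⟩, the mark u ∗→ v in P forces v → z by (B). A backward arrowhead therefore propagates to a and, for R10, continues along the other path. □

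### A.2 Proof of Lemma 4

Let P = FCI(G + K), and order its marks by the time they were oriented.

*Condition (B).* Let a ∗→ b be the first arrowhead that violates (B) in P, with b ∘–∗ c. By R1, a and c are adjacent. Rule R2 excludes c → a, so c ∘–∗ a.

By (F3) and the hypothesis, a rule produced this arrowhead after K was added. At that stage R3 never applies, since its premises would already hold in the m.i. PAG of [G]. By (C2), R4 never has its collider outcome at that stage. Two cases remain.

Suppose R2 was used, with middle vertex z. The earlier arrowhead z ∗→ b gives z ∗→ c. If a → z, then R2 applies to a ∗–∘ c. Otherwise a ∗→ z → b, and we consider the mark at z toward c. An arrowhead lets R2 orient c ∗→ b. A tail lets R2 orient a ∗→ c. A circle gives a ∗→ c, because a ∗→ z is earlier. Each is a contradiction.

Suppose R1 or R4 oriented a → b from ⟨r₀, …, rₘ, a, b⟩, where m = 0 for R1. Rule R2 excludes b ∗→ c and c ∗→ a, so a ∘–∘ c ∘–∘ b. Rule R1 excludes r₀ ∗→ c. If m = 0, this contradicts (B) for the earlier arrowhead r₀ ∗→ a.

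If m ≥ 1, each earlier rᵢ → b gives rᵢ ∗→ c, and R2 excludes an arrowhead at rᵢ on this edge. A circle at r₁ would give r₀ ∗→ c, so r₁ → c. Then r₀ is not adjacent to c, since ancestrality and R2 would give r₀ ∗→ c. Closure under R4 now yields r₂ → c, …, rₘ → c in turn. Finally, R4 applies to a ∘–∘ c, a contradiction.

*Condition (U).* Lemmas 1–3 now apply to P. Let a → b be the first tail that violates (U), with b ∘–∘ c. Then a ∘→ c. By (B), z ∗→ b holds exactly when z ∗→ c does. Every earlier parent of b is a parent of c. Consider the rule that produced the tail.

- R1: Some z ∗→ a is not adjacent to b. But (B) gives z ∗→ c and then z ∗→ b.
- R4: The colliders rᵢ are parents of c. If r₀ were adjacent to c, then r₀ ∗→ c and so r₀ ∗→ b. Hence R4 applies to a ∘→ c.
- R8: From a → z → b we get a → z → c, so R8 applies.
- R9: As for R1, v₁ ∗→ a is impossible, so the path is p.d. in P by Lemma 3. Since a ≺ b, it contains an arrowhead, and hence its last edge is into b. Every other vertex on it strictly precedes b, and is adjacent to b exactly when it is adjacent to c. Replacing b by c makes R9 apply.
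- R10: The two parents of b are parents of c. By Lemma 3, either R10 applies to a ∘→ c or there is a directed path from a to c. The latter contradicts Lemma 2(i).

Taking K empty gives the last assertion. □

### A.3 Proof of Lemma 5

Fix M ∈ [P]. The relations ≼ and ≺ refer to P.

*Step 1: M⁺ is ancestral.* If a → x_T → e with a ∈ O, then a is a parent of all of T, and e descends from T in M. No edge is into w_T. Thus ancestry within O is unchanged, and there is no directed cycle. The descendants of x_T in O are those of T, and its ancestors in O strictly precede T. No spouse of x_T is of either kind.

*Step 2: P⁺ is balanced.* Consider a ∗→ b ∘–∗ c involving a dummy. Necessarily c ∈ O.

If b = x_T, then t ∘→ c for some t ∈ T. Either a = w_T or a → t, and both give a ∗→ c.

Otherwise b ∈ O. If a = w_T, then T ≺ b ≼ c, so a → c. If a = x_T, then either b ∈ T, or T ≺ b and some t ∈ T has t ∗→ b, hence t ∗→ c. Both give c ∈ T ∪ Ch(T), so x_T ∗→ c.

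*Step 3: Let ⟨r₀, …, rₘ, b, c⟩, m ≥ 0, be a collider path of M⁺ with r₁, …, rₘ parents of c. If b ∘–∗ c in P⁺, then r₀ is adjacent to c.*

Here c ∈ O. Let Y be the smallest subset of O that contains

- every y with y ∘–∗ c in P and y ←∗ c in M, and
- every parent of c in M that is a spouse of a member of Y.

Each y ∈ Y is adjacent to c and satisfies y ≼ c. Applying (C2) to M gives:

(†) If z ∈ O ∖ {c} and z ∗→ y in M for some y ∈ Y, then z is adjacent to c.

If s is a spouse of x_T and t ∈ T is adjacent to s, then t ↔ s in M and t ∘→ s in P. We need two consequences.

(α) *Any two spouses s, s′ of x_T have a common neighbor in T.* Take a shortest circle path t₀, …, tₖ in T from a neighbor of s to a neighbor of s′. If k ≥ 1, then ⟨s, t₀, …, tₖ, s′⟩ is uncovered, and its circles show that it has no collider in M. But s ↔ t₀ then forces t₀ → ⋯ → tₖ → s′, a contradiction.

(β) *If a spouse s of x_T lies in Y ∪ {c}, then every neighbor t ∈ T of s lies in Y.* We have t ≺ c, and t is adjacent to c, directly or by (†). So either t ↔ c in M with t ∘→ c in P, or t → c in M with s ∈ Y. These are the two clauses defining Y.

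Let Y⁺ consist of Y and every x_T with a spouse in Y ∪ {c}. Suppose that z ∗→ y in M⁺, with y ∈ Y⁺ and z ≠ c. We claim that z is adjacent to c, and that z ∈ Y⁺ if z ↔ y and z → c.

First let y ∈ Y. For z ∈ O, use (†) and the definition of Y. For z = w_T, we have T ≺ y ≼ c. For z = x_T, either y ∈ T, or T ≺ y and (†) applies to a neighbor of y in T. Both give c ∈ T ∪ Ch(T). If x_T ↔ y, then x_T ∈ Y⁺ by definition.

Now let y = x_T, with a spouse s ∈ Y ∪ {c}. Then T ≺ c, which settles z = w_T. If z ∈ Pa(T), then z is a parent of a member of Y by (β), and (†) applies. If z is a spouse of x_T, then by (α) and (β) it is a spouse of a member of Y, and the previous case applies. This proves the claim.

Since b ∈ Y⁺, the claim places rₘ, …, r₁ in Y⁺ in turn, and then makes r₀ adjacent to c.

*Step 4: Every minimal collider path of M⁺ is a collider path of P⁺.* The shortcut used here follows the proof of Lemma 1 of Zhang and Spirtes (2005). Suppose that the path begins ⟨r₀, …, rₘ, b, c⟩, with b ∘–∗ c in P⁺. By Step 3, rₘ is adjacent to c. We may assume rₘ ∗→ c in M⁺. Otherwise c → rₘ, so by Step 2 the mark at b toward rₘ is also a circle, and we reverse the path.

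Let j ≥ 0 be least such that rⱼ₊₁, …, rₘ are all parents of c. By Step 3, rⱼ is adjacent to c. This edge is into c, by assumption if j = m and by ancestrality otherwise. Either j = 0 or rⱼ ↔ c. Deleting rⱼ₊₁, …, rₘ, b therefore leaves a collider path, contrary to minimality.

*Step 5: M⁺ is maximal.* Otherwise take a minimal inducing path ⟨u, r₁, …, rₘ, v⟩ between nonadjacent vertices. Its edges are bi-directed by (C3), so it contains no w_T. In P⁺, all arrowheads at x_T lie on directed edges, so Step 4 puts every rᵢ in O.

If u = x_T, then r₁ ∈ Ch(T) and rₘ is an ancestor of x_T, so rₘ ≺ T ≺ r₁. If v is also a dummy, symmetry gives r₁ ≺ rₘ, which is impossible. If v ∈ O, then rₘ ≺ r₁ ≼ v, while Step 4 gives v ∗→ rₘ in P. This contradicts Lemma 1. So the path lies in M, where it is inducing by Step 1, a contradiction.

*Step 6: The classes agree.* By Steps 4 and 5 and (C1), all M⁺ are equivalent MAGs. Hence [P] ⊆ [G⁺](O) ⊆ [G].

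Let a ∗→ b in P, with b in the bucket T. Since T ⋠ a, the vertex a is not adjacent to w_T, and it is adjacent to x_T only if a ∈ Pa(T). If a ∉ Pa(T), then a ∗→ b ← x_T is an unshielded collider of G⁺. If a ∈ Pa(T), then (C4) applies to w_T, x_T, a, b. Every mark of P therefore holds throughout [G⁺]. □

### A.4 Proof of Lemma 6

We induct along the run of FCI for G⁺. The rules are sound, and the marks of P⁺ hold in G⁺. It therefore suffices to show that no rule orients a mark that is a circle in P⁺.

For c ∈ O, let D and D⁺ be the sets of vertices with a directed path to c in P and in P⁺. By (U), a segment e → x_T → f with e ∈ O can be rerouted through T. Thus D⁺ ∩ O = D. Also, x_T ∈ D⁺ only if T meets D. Parts (iii) and (i) of Lemma 2 give:

(‡) If x_T ∘→ c, then every exit t of T has t ∘→ c, and T does not meet D.

Together with Lemma 2(i), this shows that no vertex with a circle toward c lies in D⁺.

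*R0, R1 and R3.* Step 4 above covers R0, and Step 2 covers R1. If R3 oriented a circle of P⁺, then (B) would give the unshielded collider a ∗→ z ←∗ c, which R0 would already have oriented.

*R2.* Suppose that its premises hold in P⁺. By (B), b ∗→ a, so a ↔ b → c ∘–∗ a. Bi-directed edges of P⁺ lie in O. Whether c is in O or is some x_T, we get b ≼ a, contrary to Lemma 1. Thus P⁺ is closed under R2.

*R4.* Suppose that ⟨r₀, …, rₘ, b, c⟩ is discriminating in P⁺ and b ∘–∗ c. If one of the colliders is x_T, both its neighbors on the path are its parents. Then m = 1 and b ∈ D⁺, which is impossible. So r₁, …, rₘ ∈ O.

We cannot have r₀ = w_T, since then T ≺ r₁ ≺ c. If r₀ = x_T, then T ≺ c and c ∉ Ch(T), so r₁ ∈ Ch(T). Replace r₀ by a neighbor of r₁ in T, which is not adjacent to c. If b = x_T, then (‡) gives rₘ ∈ Ch(T) and some t ∈ T with t ∗→ rₘ and t ∘→ c. Replace b by t.

Now R4 applies in P, a contradiction. So the mark at b toward c is not a circle in P⁺. The other marks set by R4 then occur in P⁺ by closure under R2.

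*R8, R9 and R10.* Suppose that one of them orients an edge that is a ∘→ c in P⁺. Since a ∉ D⁺, the rule is not R8. By Lemma 3, its paths are p.d. in P⁺. Indeed, for R9 the alternative v₁ ∗→ a contradicts (B), and for R10 a directed path would put a in D⁺. It remains to show that the second vertices of uncovered p.d. paths from a to D⁺, which include c, form a clique.

Let a ∈ O. Such a path can leave O only by an edge e → x_T, after which it is directed. Then e ∈ D and e ≠ a, so we may cut the path at e. Lemma 2(iv) gives the claim.

Let a = x_T. Such a path is directed after its first edge, so by (‡) its second vertex lies in D ∩ Ch(T). Suppose that two second vertices z, z′ are distinct and nonadjacent. Take a shortest circle path t₀, …, tₖ in T from a neighbor of z to a neighbor of z′. By (‡), t₀ ∘→ c. The paths ⟨t₀, z⟩ and ⟨t₀, …, tₖ, z′⟩ are uncovered and p.d., and their second vertices are distinct and nonadjacent. This contradicts Lemma 2(iv). □
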